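\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\title{Safe Memoryless Lifting of Smooth Kinematic Motion Planners to Integrator Chains of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kinematic motion planner is a velocity field that leads a robot to a target without collision. Sawant and Tayebi transferred the safety and almost global stability of such planners to the double integrator, for smooth obstacles and under structural conditions on the planner. We obtain this transfer for integrator chains of every order $m\ge2$, in every open free space, and for every bounded safe planner of class $C^{m-1}$. The feedback is memoryless and continuous, though not Lipschitz, and uses only data at the robot's position. With unconstrained input, it avoids collision from every initial state and reproduces the planner's motion exactly after a fixed time. It is almost globally stabilizing if and only if the planner is. After the planner is slowed down, any input bound is met from a neighborhood of the rest states. For a head-on approach to a flat wall, the input needed for braking is optimal up to a factor depending only on $m$. A second, locally Lipschitz feedback uses no derivative of the planner. It tolerates an unknown uniformly positive definite input matrix and an unknown drift that vanishes at rest and has limited growth. It requires a high gain, a bounded free space, and planner conditions similar to those of Sawant and Tayebi.
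\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{teering} a robot to a target among obstacles is best understood when the velocity can be commanded directly. Navigation functions \cite{KR90,RK92} remove the spurious minima of artificial potentials \cite{Khatib} and give convergence from almost every position. Later planners treat convex and ellipsoidal obstacles \cite{Paternain,AK19,Kumar}. Actual robots are driven through a higher derivative of position. For a quadrotor with its attitude dynamics, this is the fourth derivative \cite{MK}.

Several designs address second-order dynamics directly. In \cite{VD}, an adaptive controller handles uncertain dynamics in sphere worlds. In \cite{Tang,Smaili}, collisions are prevented by a damping gain inversely proportional to the clearance.

The closest work is that of Sawant and Tayebi \cite{ST}. They use such a gain to build two memoryless controllers that adapt a given planner to the double integrator. Both are safe from every initial velocity and almost globally stabilizing. The first needs a gradient planner, and the second needs the planner's Jacobian. The obstacles must have $C^2$ boundaries, and the planner must point strictly away from them. The undesired equilibria must be finite in number and linearly unstable, and no other recurrent motion is allowed. Conditions of the last kind also underlie the cascade theorem in \cite{WKK}. Nonsmooth obstacles and input constraints are left open in \cite{ST}.

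For higher orders, \cite{IWA} extends the reference governor of \cite{AK17} to all integrator chains. That controller has an internal state, at which the planner is evaluated. Its guarantee covers the initial states whose predicted motion is free of collision. Barrier function methods \cite{XB,Molnar} likewise certify a subset of the states with collision-free position. Recent examples are \cite{Bubble}, which treats second-order systems with bounded inputs without differentiating the distance, and \cite{Lanza}, which builds model-free barriers of higher order from funnels. In \cite{PK}, homogeneous feedback keeps the output of an integrator chain on a half-line. We know of no earlier memoryless adaptation of general planners to orders $m\ge3$ that is safe from every initial state.

The difficulty at these orders is the following. For $m=2$, the norm of the velocity error decreases under any positive gain, however fast that gain varies. For $m\ge3$, the usual Lyapunov function of the error depends on the gain, and the gain changes as the robot moves. We therefore define the gain and the Lyapunov function together, through one scalar equation.

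This leads to three results.
\begin{enumerate}
\item Every bounded safe $C^{m-1}$ planner on an open set lifts to the chain of order $m$ (Theorem~\ref{th:main}). The lift is safe from every state, and is almost globally stabilizing exactly when the planner is. The restriction to second order in \cite{ST} is thus removed, along with the conditions on obstacle shape, inward pointing, equilibria and recurrence.
\item For a suitably slowed planner, the same law obeys an explicit input bound (Theorem~\ref{th:input}). Its dependence on the initial state is optimal in the worst case, up to a factor depending on $m$.
\item In a bounded free space, and under planner conditions close to those of \cite{ST}, a high-gain law needs neither a gradient structure nor a Jacobian (Theorem~\ref{th:robust}). It works at every order for a class of unknown fully actuated dynamics, and stays safe under bounded disturbances.
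\end{enumerate}

Several ingredients are borrowed. Implicitly defined Lyapunov functions go back to Korobov \cite{Korobov}; see also \cite{MMP} and, for fixed-time stabilization, \cite{PEP}. Matrix inequalities like those in Lemma~\ref{le:matrix} are standard in dynamic high-gain scaling \cite{PJ,KK}. Dividing the gain by the clearance is the idea of \cite{Tang,Smaili,ST}. The proof of Theorem~\ref{th:robust} combines a classical chain recurrence argument \cite{Conley,MST} with the cone argument of invariant manifold theory; related robustness results appear in \cite{AP}. What we add is the time scale \eqref{eq:Theta} and its consequences. In particular, it makes the error dynamics independent of position in their final phase, which lets us track sets of measure zero without knowing anything about the planner's limit sets.

Section~\ref{s:not} fixes notation and Section~\ref{s:prob} states two problems. Section~\ref{s:design} gives the controllers and theorems, Section~\ref{s:ex} gives examples, and Section~\ref{s:con} discusses limitations. All proofs are in the Appendix.

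\section{Notations and preliminaries}\label{s:not}
We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of linear and multilinear maps. The $i$th derivative of a map $v$ is $D^iv$. A \emph{null set} is a set of Lebesgue measure zero. An equilibrium is \emph{almost globally asymptotically stable} (AGAS) if it is asymptotically stable and the complement of its basin is null.

Throughout, $m\ge2$ and $k=m-1$. Let $A\in\R^{k\times k}$ have ones on the superdiagonal and zeros elsewhere. Let $E$ and $B$ be the first and last standard basis vectors of $\R^k$, and put
\[
N=\mathrm{diag}(0,1,\dots,k-1),\quad
\Lambda_\theta=\mathrm{diag}(1,\theta,\dots,\theta^{k-1}).
\]
These matrices act blockwise on $z=(z_1,\dots,z_k)\in(\R^n)^k$, that is, through their Kronecker products with $I_n$. The same holds for a $k\times k$ matrix $P\succ0$, and $\|z\|_P^2=z^\top Pz$.

\subsection{Clearance}
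The free space of the robot's center is a nonempty open set $\Omega\subseteq\R^n$. For a fixed sensing range $R>0$, let
\[
d(x)=\mathrm{dist}(x,\R^n\setminus\Omega),\qquad \delta(x)=\min\{d(x),R\}.
\]
The function $\delta$ is positive and $1$-Lipschitz on $\Omega$.

\subsection{Chain recurrence}
Let $\Phi$ be a semiflow. A $(\gamma,T)$-chain is a sequence $x_0,\dots,x_l$, $l\ge1$, with times $t_i\ge T$ such that $\|\Phi(t_i,x_{i-1})-x_i\|<\gamma$. A point is \emph{chain recurrent} if, for all $\gamma,T>0$, some $(\gamma,T)$-chain starts and ends at it.

\section{Problem statement}\label{s:prob}
The state of the robot is
\[
\xi=(x,x^{(1)},\dots,x^{(k)})\in\mathcal X:=\Omega\times\R^{nk}.
\]
The target state $(x_d,0)$ is rest at a point $x_d\in\Omega$. A planner is a vector field $v_d:\Omega\to\R^n$. It is \emph{safe} if every solution of
\begin{equation}\label{eq:planner}
\dot x=v_d(x)
\end{equation}
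exists in $\Omega$ for all $t\ge0$. We seek a memoryless feedback under which $\mathcal X$ is forward invariant, and $(x_d,0)$ is AGAS whenever $x_d$ is AGAS for \eqref{eq:planner}. Besides the planner, its only information about the obstacles is the number $\delta(x)$.

\begin{problem}\label{pr:1}
The dynamics are
\begin{equation}\label{eq:chain}
x^{(m)}=u,\qquad u\in\R^n.
\end{equation}
The planner is safe and of class $C^{m-1}$, and
\begin{equation}\label{eq:speed}
\|v_d(x)\|\le c\,\delta(x)^\alpha
\end{equation}
for known $c>0$ and $\alpha\in\{0,1\}$. The feedback may use $v_d$ and its derivatives at $x$.
\end{problem}

For $\alpha=0$, condition \eqref{eq:speed} only says that $v_d$ is bounded. An unbounded planner can be replaced by $v_d/\sqrt{1+\|v_d\|^2}$, which preserves its paths, safety, stability and basins. The case $\alpha=1$ will be used for input bounds.

\begin{problem}\label{pr:2}
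The set $\Omega$ is bounded, and the dynamics are
\begin{equation}\label{eq:plant}
x^{(m)}=f(\xi)+G(x)u+w(t),
\end{equation}
with unknown $f,G\in C^1$ and unknown measurable $w$. Put $\Gamma(\xi)=1+\max_{1\le j\le k}\|x^{(j)}\|^{1/j}$. For some $L>0$,
\begin{gather}
G+G^\top\succeq2I_n,\qquad f(x,0)=0,\qquad\|w\|\le L,\notag\\
\|\partial f/\partial x^{(j)}\|\le L\,\Gamma^{m-j},\qquad0\le j\le k.\label{eq:growth}
\end{gather}
The planner is $C^1$, with $\|v_d\|\le c$ and $\delta\|Dv_d\|\le L$, and has the following properties.
\begin{enumerate}
\item[Q1] There are $\mu,d_*>0$ such that, whenever $d(x)\le d_*$,
\[
\liminf_{h\downarrow0}\frac{d(x+hv_d(x))-d(x)}{h}\ge\mu.
\]
\item[Q2] The chain recurrent set of \eqref{eq:planner} is a finite set $\mathcal E\cup\{x_d\}$ of equilibria.
\item[Q3] The matrix $Dv_d(x_d)$ is Hurwitz. For each $x^*\in\mathcal E$, the matrix $Dv_d(x^*)$ has an eigenvalue with positive real part.
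\end{enumerate}
The feedback may use the value $v_d(x)$, but no derivative of $v_d$.
\end{problem}

\begin{remark}
Property Q1 is the inward-pointing condition of \cite{ST}, written so as to allow corners. It implies safety of the planner. Properties Q2 and Q3 also come from \cite{ST}. Any known bound $G+G^\top\succeq2g_0I_n$ with $g_0>0$ reduces to the stated one by scaling $u$. For $m=2$, condition \eqref{eq:growth} admits drag and Coriolis terms of quadratic growth in the velocity.
\end{remark}

\section{Feedback control design}\label{s:design}
Both controllers apply a linear law to a tracking error $z$, with a time constant $\Theta$ that depends on the state. We first construct this common part.

\subsection{A state-dependent time scale}
\begin{lemma}\label{le:matrix}
There are a $k\times k$ matrix $P\succ0$ and constants $\kappa>0$, $a\in(0,1]$, $b\ge1$, depending only on $m$, such that
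\begin{gather}
y^\top P(A-\kappa BGB^\top P)y\le-2ab\|y\|_P^2,\label{eq:M1}\\
b^{-1}\|y\|_P^2\le y^\top P(I-gN)y\le b\|y\|_P^2,\label{eq:M2}\\
|y^\top PNy|\le b\|y\|_P^2,\quad b^{-1}\|y\|\le\|y\|_P\le b\|y\|\label{eq:M3}
\end{gather}
for all $y\in\R^{nk}$, all $g\in[-1,1/m]$, and all $G\in\R^{n\times n}$ with $G+G^\top\succeq2I_n$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:matrix}.\end{proof}

Fix $0<\epsilon\le\epsilon_m:=a/(4bm^2)$ and $\tau\in(0,\infty]$. For $r>0$, define
\begin{equation}\label{eq:Theta}
\Theta(r,x)=\min\Big\{\tau r^{1/m},\ \frac{\epsilon\,\delta(x)^{1-\alpha}}{c},\ \frac{\epsilon\,\delta(x)}{r}\Big\}.
\end{equation}
The first entry is omitted if $\tau=\infty$. The variable $r$ measures the error in units of speed. The last two entries ensure that, during one time constant, the robot covers only a small fraction of its clearance. The first entry produces convergence in finite time.

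For $z\ne0$, define $r=r(x,z)$ and the correction $\nu$ by
\begin{gather}
\|\Lambda_{\Theta(r,x)}z\|_P=r,\label{eq:r}\\
\nu(x,z)=-\kappa\,\Theta^{-k}B^\top P\Lambda_\Theta z.\label{eq:nu}
\end{gather}
Here and below, $\Theta$ without arguments means $\Theta(r(x,z),x)$. At $z=0$, set $r=0$ and $\nu=0$. If $\tau=\infty$, also set $\Theta=\epsilon\delta^{1-\alpha}/c$ there.

\begin{lemma}\label{le:gauge}
The following statements hold.
\begin{enumerate}
\item For $z\neq0$, equation \eqref{eq:r} has exactly one positive solution. For every $\rho>0$,
\begin{equation}\label{eq:level}
r(x,z)\le\rho\iff\|\Lambda_{\Theta(\rho,x)}z\|_P\le\rho.
\end{equation}
\item The functions $r$ and $\nu$ are continuous. They are locally Lipschitz on $\{z\ne0\}$, and everywhere if $\tau=\infty$. For $z\neq0$,
\begin{equation}\label{eq:zbound}
\|z_j\|\le br\Theta^{1-j},\qquad\|\nu\|\le\kappa b\|P\|\,r\Theta^{-k}.
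\end{equation}
\item Assume \eqref{eq:speed}. Let $(x,z)$ be a locally absolutely continuous solution of
\begin{equation}\label{eq:err}
\dot x=v_d(x)+z_1,\qquad\dot z=Az+BG\nu+e,
\end{equation}
where $G(t)+G(t)^\top\succeq2I_n$. At almost every time with $z\ne0$,
\begin{gather}
\Theta|\dot\delta|/\delta\le\Theta\|\dot x\|/\delta\le a/(2m^2),\label{eq:slow}\\
\Theta\dot r\le-ar+b\,\Theta\|\Lambda_\Theta e\|_P.\label{eq:decay}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:gauge}.\end{proof}

By \eqref{eq:level}, $r$ can be computed by bisection.

\subsection{Feedback control law for Problem~\ref{pr:1}}
Let $p_j$ be the $(j-1)$th time derivative of $v_d(x)$, expressed through the state:
\[
p_1=v_d(x),\qquad p_{j+1}=\sum_{i=0}^{j-1}\frac{\partial p_j}{\partial x^{(i)}}x^{(i+1)},\quad 1\le j\le k.
\]
Choose $\tau<\infty$ and set
\begin{equation}\label{eq:law1}
z_j=x^{(j)}-p_j\ \ (1\le j\le k),\qquad u=p_m+\nu(x,z).
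\end{equation}
This feedback is continuous on $\mathcal X$.

\begin{theorem}\label{th:main}
Let $m\ge2$, let $\Omega$ be any nonempty open set, and let $v_d$ be as in Problem~\ref{pr:1}. For all $\epsilon\in(0,\epsilon_m]$ and $\tau\in(0,\infty)$, the closed loop \eqref{eq:chain}, \eqref{eq:law1} has the following properties.
\begin{enumerate}
\item Every initial state in $\mathcal X$ has a unique forward solution. It exists and satisfies $x(t)\in\Omega$ for all $t\ge0$.
\item Every solution satisfies $\dot x(t)=v_d(x(t))$ for all
\[
t\ge T^*:=\frac{m+1}{a}\,(\epsilon R\tau^m)^{1/(m+1)}.
\]
\item If $\mathcal Z\subset\Omega$ is null, then the set of initial states with $x(T^*)\in\mathcal Z$ is null in $\mathcal X$.
\item The state $(x_d,0)$ is AGAS on $\mathcal X$ if and only if $x_d$ is AGAS for \eqref{eq:planner} on $\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

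\begin{remark}
Under either set of hypotheses in \cite{ST}, the planner is $C^1$, safe and almost globally stabilizing \cite[Sec.~III]{ST}. After normalization if necessary, Theorem~\ref{th:main} with $m=2$ therefore gives the safety and stability conclusions of \cite[Thms.~1 and 2]{ST}, for a different feedback. In this case $P=1$ and $z=\dot x-v_d(x)$, and for $\alpha=0$ the law reads
\[
u=Dv_d(x)\dot x-\kappa\max\Big\{\frac1{\tau\|z\|^{1/2}},\frac c{\epsilon\delta},\frac{\|z\|}{\epsilon\delta}\Big\}z.
\]
The middle entry has the form of the gain used near obstacles in \cite{ST}.
\end{remark}

No bounded input can stop every initial velocity before a wall. The relevant measure of the initial state is
\[
U(\xi)=\max_{1\le j\le k}\ \delta(x)\big(\|x^{(j)}\|/\delta(x)\big)^{m/j}.
\]
For $m=2$ this is $\|\dot x\|^2/\delta$. Consider planners that satisfy
\begin{equation}\label{eq:tame}
\|D^iv_d(x)\|\le c\,\delta(x)^{1-i},\qquad0\le i\le m-1.
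\end{equation}
Every $C^{m-1}$ planner can be slowed down along its paths so that \eqref{eq:tame} holds with any given $c>0$; see Appendix~\ref{ap:cor}.

\begin{theorem}\label{th:input}
There is a constant $C_m$, depending only on $m$, for which the following statements hold.
\begin{enumerate}
\item In Theorem~\ref{th:main}, assume \eqref{eq:tame} and take $\alpha=1$, $\epsilon=\epsilon_m$ and $\tau=(c^{m+1}R)^{-1/m}$. Put $\bar U=\max\{c^mR,U(\xi(0))\}$. Then, for all $t\ge0$ and $1\le j\le m$,
\[
\|x^{(j)}(t)\|\le C_m\,\delta(x(t))^{1-j/m}\,\bar U^{j/m}.
\]
In particular, $\|u(t)\|\le C_m\bar U$.
\item Let $\Omega$ be a half-space and $d(x(0))\le R$. Suppose that each $x^{(j)}(0)$, $1\le j\le k$, is a nonnegative multiple of the outward normal. Then every input of \eqref{eq:chain} that keeps $x(t)$ in $\Omega$ satisfies
\[
\operatorname*{ess\,sup}_{t\ge0}\|u(t)\|\ge(2m)^{-m}\,U(\xi(0)).
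\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:input}.\end{proof}

\subsection{Feedback control law for Problem~\ref{pr:2}}
We now drop every term that involves a derivative of the planner. Take $\alpha=0$, $\tau=\infty$, and
\begin{equation}\label{eq:law2}
z=(\dot x-v_d(x),\,x^{(2)},\dots,x^{(k)}),\qquad u=\nu(x,z).
\end{equation}
This feedback is locally Lipschitz and involves neither $f$ nor $G$.

\begin{theorem}\label{th:robust}
Under the assumptions of Problem~\ref{pr:2}, there are $\epsilon^*,C>0$, independent of $w$ and of the initial state, such that for every $\epsilon\in(0,\epsilon^*]$ the closed loop \eqref{eq:plant}, \eqref{eq:law2} has the following properties.
\begin{enumerate}
\item Every solution starting in $\mathcal X$ exists for all $t\ge0$, stays in a compact subset of $\mathcal X$, and has a bounded input.
\item Every solution satisfies $d(x(t))\ge d_*$ for all large $t$, and
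\[
\limsup_{t\to\infty}\|\dot x-v_d(x)\|\le C\epsilon^{1/k}.
\]
\item If $w=0$, then $(x_d,0)$ is locally exponentially stable and AGAS on $\mathcal X$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:robust}.\end{proof}

\begin{remark}
The restriction on $\epsilon$ cannot be dropped. Let $m=2$, $f=0$, $G=I_2$, and suppose $Dv_d(x_d)$ has eigenvalues $-1\pm\mathrm i\omega$. With $\theta=\epsilon\delta(x_d)/c$, the closed-loop eigenvalues solve $\theta\lambda^2+\kappa\lambda+\kappa(1\mp\mathrm i\omega)=0$. One of them has positive real part when $\theta\omega^2>\kappa$.
\end{remark}

\section{Examples of first-order motion planners}\label{s:ex}
\subsection{Planners in arbitrary free spaces}
Theorems~\ref{th:main} and \ref{th:input} together give the following result on the two questions left open in \cite{ST}, at every order.

\begin{corollary}\label{co:all}
Let $m\ge2$ and $\bar u>0$.
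\begin{enumerate}
\item Let $v_0$ be a safe $C^{m-1}$ planner for which $x_d$ is AGAS. There is a smooth $\sigma:\Omega\to(0,\infty)$ such that the law \eqref{eq:law1} for $v_d=\sigma v_0$, with suitable parameters, has three properties: $\mathcal X$ is forward invariant; $(x_d,0)$ is AGAS; and $\|u(t)\|\le\bar u$ for all $t\geq0$ whenever $U(\xi(0))\le\bar u/C_m$.
\item For every connected open $\Omega$ and every $x_d\in\Omega$, the system \eqref{eq:chain} admits a continuous memoryless feedback with these three properties.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{ap:cor}.\end{proof}

The factor $\sigma$ and the planner in the second claim are constructed offline from global information. That planner vanishes on a whole cut locus, so its undesired equilibria are in general neither isolated nor linearly unstable.

\subsection{Planners for Problem~\ref{pr:2}}
A planner satisfying the hypotheses of \cite[Thm.~2]{ST} fits Problem~\ref{pr:2} if its free space and its Jacobian are bounded. For a simple example with corners, let $\Omega$ be any bounded convex open set and $v_d(x)=x_d-x$. Concavity of $d$ gives
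\[
d(x+hv_d(x))-d(x)\ge h\,(d(x_d)-d(x)),\quad0\le h\le1.
\]
So Q1 holds with $\mu=d_*=d(x_d)/2$, and Q2 and Q3 hold with $\mathcal E=\emptyset$.

\section{Conclusion}\label{s:con}
For bounded $C^{m-1}$ planners, safety and almost global stability pass to the integrator chain of order $m$ with no further condition on the planner or the obstacles. The law that achieves this needs an exact model and is not Lipschitz at zero tracking error. The second law has neither drawback, but needs the conditions of Problem~\ref{pr:2} and a high gain.

The results are theoretical, and we report no simulations or experiments. The constants produced by Lemma~\ref{le:matrix} are conservative, and the best constant $C_m$ is not determined. Under a prescribed input bound, we do not claim safety from every state at which a collision is avoidable.

\appendices
\section{Proof of Lemma~\ref{le:matrix}}\label{ap:matrix}
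Let $\eta=1/(2m^2)$ and $q=2/\eta$. Let $J\in\R^{k\times k}$ have ones on the two diagonals adjacent to the main one and zeros elsewhere, so that $\|J\|\le2$. Put
\[
Y=I-\eta J\succ0,\qquad S=\mathrm{diag}(q^{j(j-1)})_{j=1}^k,
\]
and let $X=SYS$ and $P=X^{-1}$.

The matrix $\hat A=S^{-1}AS$ has superdiagonal entries $\hat A_{j,j+1}=q^{2j}$. For $i,j\le k-1$, the $(i,j)$ entry of $\hat AY+Y\hat A^\top$ is $q^{2i}Y_{i+1,j}+q^{2j}Y_{i,j+1}$. After division by $q^{i+j}$, it equals $-2\eta$, $q^{-1}$ and $-\eta q^{-2}$ for $|i-j|=0,1,2$ respectively, and zero otherwise. Since
\[
2q^{-1}+2\eta q^{-2}=\eta+\eta^3/2<2\eta,
\]
this rescaled matrix is negative definite by diagonal dominance. Hence the leading $(k-1)\times(k-1)$ block of $AX+XA^\top$ is negative definite (it is empty for $k=1$). By the Schur complement, $AX+XA^\top-2\kappa BB^\top\prec0$ for large $\kappa$. Therefore
\begin{equation}\label{eq:ric}
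PA+A^\top P-2\kappa PBB^\top P\prec0.
\end{equation}

For $g\in[-1,1/m]$, the diagonal entries of $H=I-gN$ lie in $[2/m,m]$. Thus
\[
HY+YH\succeq(4/m-4\eta m)I=(2/m)I.
\]
As $H$ commutes with $S$, we get $HX+XH\succ0$, and so $PH+HP\succ0$. Compactness of the range of $g$ gives a constant $b$ satisfying \eqref{eq:M2} and \eqref{eq:M3}. Finally, $y^\top PBGB^\top Py\ge\|B^\top Py\|^2$, so \eqref{eq:ric} gives \eqref{eq:M1} for small $a$. \qed

\section{Proof of Lemma~\ref{le:gauge}}\label{ap:gauge}
As a function of $(\log r,\log\delta)$, $\log\Theta$ is the minimum of affine functions with slopes
\begin{equation}\label{eq:slopes}
(g,h)\in\{(1/m,0),\ (0,1-\alpha),\ (-1,1)\}.
\end{equation}

\subsubsection{Proof of Claim 1}
For $z\ne0$, let
\[
\Psi(\ell,x,z)=\log\|\Lambda_{\Theta(\exp\ell,x)}z\|_P-\ell.
\]
This function is continuous and piecewise smooth in $\ell$. Let $y$ be the vector $\Lambda_{\Theta(\exp\ell,x)}z$ normalized in $\|\cdot\|_P$. By \eqref{eq:M2},
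\[
\partial_\ell\Psi=-y^\top P(I-gN)y\le-1/b.
\]
So $\Psi$ has exactly one zero in $\ell$, and \eqref{eq:level} follows. For $z=0$, both sides of \eqref{eq:level} are true.

\subsubsection{Proof of Claim 2}
If $\ell$ and $\ell'$ are the zeros at $(x,z)$ and $(x',z')$, the slope bound gives
\[
|\ell-\ell'|\le b\,|\Psi(\ell,x',z')-\Psi(\ell,x,z)|.
\]
Since $\Psi$ is locally Lipschitz, so are $r$ and $\nu$ on $\{z\neq0\}$. The bounds \eqref{eq:zbound} follow from $\|\Lambda_\Theta z\|\le br$.

By \eqref{eq:level}, $r\to0$ as $z\to0$, locally uniformly in $x$. By \eqref{eq:Theta}, $r\Theta^{1-j}\to0$ as $r\to0$ for $1\le j\le m$, again locally uniformly in $x$. Hence $r$ and $\nu$ are continuous at $z=0$.

If $\tau=\infty$, then $\Theta=\epsilon\delta^{1-\alpha}/c$ on the neighborhood $\{r<c\delta^\alpha\}$ of $\{z=0\}$. There \eqref{eq:r} and \eqref{eq:nu} are explicit locally Lipschitz formulas.

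\subsubsection{Proof of Claim 3}
By \eqref{eq:speed}, \eqref{eq:Theta} and \eqref{eq:zbound},
\begin{equation}\label{eq:travel}
\Theta\|\dot x\|\le\Theta(c\delta^\alpha+br)\le2b\epsilon\delta.
\end{equation}
This gives \eqref{eq:slow}, because $\delta$ is $1$-Lipschitz and $\epsilon\le\epsilon_m$.

While $z\ne0$, the functions $r$, $\delta$ and $\Theta$ are locally absolutely continuous in time. At almost every time, the derivative of a finite minimum of such functions equals that of an active entry. Hence $\dot\Theta/\Theta=g\dot r/r+h\dot\delta/\delta$ with $(g,h)$ as in \eqref{eq:slopes}.

Put $\zeta=\Lambda_\Theta z$. Since $\Lambda_\Theta A=\Theta^{-1}A\Lambda_\Theta$ and $\Lambda_\Theta B=\Theta^{k-1}B$,
\[
\dot\zeta=\frac{\dot\Theta}{\Theta}N\zeta+\frac1\Theta(A-\kappa BGB^\top P)\zeta+\Lambda_\Theta e.
\]
With $y=\zeta/r$, we have $\|y\|_P=1$ and $\dot r=y^\top P\dot\zeta$. Collecting the terms in $\dot r$ and using \eqref{eq:M1}, \eqref{eq:M3} and \eqref{eq:slow},
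\begin{align*}
\big(y^\top P(I-gN)y\big)\Theta\dot r
&\le br\frac{\Theta|\dot\delta|}{\delta}-2abr+\Theta\|\Lambda_\Theta e\|_P\\
&\le-abr+\Theta\|\Lambda_\Theta e\|_P.
\end{align*}
The factor on the left lies in $[1/b,b]$. Dividing by it gives \eqref{eq:decay}. \qed

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
For $j\le k$, $p_j$ is a $C^1$ function of $x,\dots,x^{(j-1)}$. So $\xi\mapsto(x,z)$ is a triangular $C^1$ diffeomorphism of $\mathcal X$, and it preserves null sets and stability. In these coordinates, the closed loop is \eqref{eq:err} with $G=I_n$ and $e=0$. A subscript $0$ denotes an initial value.

\subsubsection{Proof of Claims 1 and 2}
By \eqref{eq:decay}, the continuous function $r$ decreases on every interval where it is positive. Thus a solution that reaches $z=0$ stays there. From then on it solves \eqref{eq:planner}, so it is unique and remains in $\Omega$ forever.

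Let $z_0\ne0$. On $\Omega\times(\R^{nk}\setminus\{0\})$ the vector field is locally Lipschitz. Let $[0,T)$ be the maximal interval of the solution in this set. Integrating $1\le-\Theta\dot r/(ar)$ gives
\begin{equation}\label{eq:T}
T\le\frac1a\int_0^{r_0}\min\Big\{\tau r^{1/m},\frac{\epsilon R}r\Big\}\frac{dr}r\le T^*.
\end{equation}
For the last step, the two entries cross at the value $(\epsilon R\tau^m)^{1/(m+1)}$, and the integral over $(0,\infty)$ is $m+1$ times this value.

Introduce the clock $s(t)=\int_0^tdt'/\Theta$. By \eqref{eq:slow} and \eqref{eq:decay},
\[
r\le r_0\exp(-as),\qquad\delta\ge\delta_0\exp\big(-as/(2m^2)\big).
\]
Also $\|\dot x\|\le V_0:=cR^\alpha+br_0$, and $dt=\Theta\,ds\le\tau r^{1/m}ds$. Therefore
\[
\int_0^T\frac{\|\dot x\|}{\delta}\,dt\le\frac{V_0\tau r_0^{1/m}}{\delta_0}\int_0^\infty\exp\Big(\frac{as}{2m^2}-\frac{as}m\Big)ds<\infty.
\]
The left side bounds the variation of $\log\delta$. So $\delta$ is bounded away from zero on $[0,T)$. Since the speed is bounded, $x(t)$ converges to a point of $\Omega$ as $t\uparrow T$.

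If $r$ had a positive limit, \eqref{eq:zbound} would confine the solution to a compact subset of $\Omega\times(\R^{nk}\setminus\{0\})$. This contradicts the maximality of $T<\infty$. Hence $r\to0$, and $z\to0$ by \eqref{eq:zbound}. The solution continues along \eqref{eq:planner}, which proves both claims.

\subsubsection{Proof of Claim 3}
We may assume that $\mathcal Z$ is Borel. The vector field is continuous and has unique forward solutions, so solutions depend continuously on their initial values. All sets below are therefore measurable.

Let $\mathcal C$ be the open set of states with $z\ne0$ at which the first entry in \eqref{eq:Theta} is strictly smaller than the other two. Its ratios to those entries are constant multiples of $r^{1/m}\delta^{\alpha-1}$ and $r^{1+1/m}\delta^{-1}$. Both decrease along solutions, by \eqref{eq:slow} and \eqref{eq:decay}. Both tend to zero as $t\uparrow T$. So every solution with $z_0\ne0$ enters $\mathcal C$ before time $T$, and a solution in $\mathcal C$ stays there until time $T$.

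On $\mathcal C$, $r$ solves $\|\Lambda_{\tau r^{1/m}}z\|_P=r$. By the argument of Appendix~\ref{ap:gauge}, this equation has a unique solution, which is locally Lipschitz in $z\ne0$. It does not involve $x$. Thus, on $\mathcal C$, $z$ obeys an autonomous locally Lipschitz equation. All solutions that start in $\mathcal C$ with the same $z_0$ consequently share the same $T$ and the same function $z(\cdot)$.

Fix $z_0$ and $t\ge0$. For $(x_0,z_0)\in\mathcal C$, the map $x_0\mapsto x(t)$ is a restriction of the solution map of
\begin{equation}\label{eq:forced}
\dot x=v_d(x)+z_1(t),
\end{equation}
in which $z_1(\cdot)$ is a fixed continuous function. That map is a $C^1$ diffeomorphism between open sets, so the preimage of $\mathcal Z$ is null. By Fubini's theorem,
\[
\mathcal C_t=\{(x_0,z_0)\in\mathcal C:x(t)\in\mathcal Z\}
\]
is null for each $t\ge0$.

Now take any solution with $z_0\ne0$ and $x(T^*)\in\mathcal Z$. At some rational time $t\in(0,T)$, its state lies in $\mathcal C_{T^*-t}$. The local flow on $\{z\ne0\}$ is locally Lipschitz in both time directions, so the preimage of $\mathcal C_{T^*-t}$ under its time-$t$ map is null. A countable union of these preimages, together with the null set $\{z_0=0\}$, contains all the initial states in question.

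\subsubsection{Proof of Claim 4}
Either side of the equivalence implies $v_d(x_d)=0$; for the closed loop, use Claim 2. The target state then has coordinates $(x_d,z=0)$.

Let $x_0$ range over a compact subset of $\Omega$, and let $z_0\to0$. Then $r_0\to0$ uniformly. By \eqref{eq:T}, $T\le m\tau r_0^{1/m}/a$. Using $\|\dot x\|\le V_0$, $r\le r_0$ and \eqref{eq:zbound}, we obtain
\begin{equation}\label{eq:small}
\sup_{0\le t\le T}\big(\|x(t)-x_0\|+\|z(t)\|\big)\to0
\end{equation}
uniformly in $x_0$.

Suppose that $x_d$ is AGAS for \eqref{eq:planner}. After time $T$ the robot follows \eqref{eq:planner}, so \eqref{eq:small} gives asymptotic stability of $(x_d,0)$. Let $\mathcal Z$ be the complement of the planner's basin. A solution converges to $(x_d,0)$ exactly when $x(T^*)\notin\mathcal Z$. By Claim 3, this holds for almost every initial state.

Conversely, suppose that $(x_d,0)$ is AGAS. Restriction to $\{z=0\}$ shows that $x_d$ is asymptotically stable for \eqref{eq:planner}. Assume that $\mathcal Z$ has positive measure. Choose concentric closed balls $\mathcal B\subsetneq\mathcal B'\subset\Omega$ such that $\mathcal Z\cap\mathcal B$ has positive measure.

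For all small $z_0\ne0$, we have $\mathcal B'\times\{z_0\}\subset\mathcal C$. The map $\psi:x_0\mapsto x(T)$ is then $C^1$ on $\mathcal B'$ by \eqref{eq:forced}, and close to the identity by \eqref{eq:small}. For $y\in\mathcal B$, the map $x\mapsto y+x-\psi(x)$ sends $\mathcal B'$ into itself. Brouwer's theorem gives $\mathcal B\subset\psi(\mathcal B')$. Since $\psi$ sends null sets to null sets, $\psi^{-1}(\mathcal Z)$ has positive measure. By Fubini's theorem, a set of initial states of positive measure fails to converge, a contradiction. \qed

\section{Proof of Theorem~\ref{th:input}}\label{ap:input}
\subsubsection{Proof of Claim 1}
Write $\lesssim$ for an inequality up to a factor depending only on $m$. Let $\omega=(\bar U/\delta)^{1/m}$. Then $\omega\ge c$ and $\delta\omega^m=\bar U$. We must show that $\|x^{(j)}\|\lesssim\delta\omega^j$.

We have $\|p_1\|\le c\delta\le\delta\omega$. For $j\ge2$, $p_j$ is a sum of terms $D^iv_d(x)[x^{(j_1)},\dots,x^{(j_i)}]$ with $j_1+\dots+j_i=j-1$, whose number depends only on $j$. By \eqref{eq:tame} and $c\le\omega$, for $1\le j\le m$,
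\begin{equation}\label{eq:faa}
\|x^{(l)}\|\lesssim\delta\omega^l\ \ (1\le l<j)\ \Longrightarrow\ \|p_j\|\lesssim\delta\omega^j.
\end{equation}

At $t=0$, the definition of $U$ gives $\|x^{(j)}\|\le\delta\omega^j$ for $j\le k$. Hence $\|z_j\|\lesssim\delta\omega^j$. Let $\rho=K\delta\omega$ with $K\ge1$. Then $\Theta(\rho,x)\le1/\omega$, so $\|\Lambda_{\Theta(\rho,x)}z\|_P\lesssim\delta\omega$ with a factor independent of $K$. Taking $K$ larger than this factor, \eqref{eq:level} gives $r\lesssim\delta\omega$ at $t=0$.

With the chosen parameters, the quantity $q:=r\Theta^{-k}$ equals
\[
\max\Big\{\big((c^mR)^kc^kr\big)^{1/m},\ \frac{c^kr}{\epsilon^k},\ \frac{r^m}{(\epsilon\delta)^k}\Big\}.
\]
At $t=0$, we have $c^kr\lesssim\bar U$ and $r^m/\delta^k\lesssim\bar U$. Also $c^mR\le\bar U$. Thus $q(0)\lesssim\bar U$. Each of the three entries is nonincreasing, by \eqref{eq:slow} and \eqref{eq:decay}. So $q\lesssim\bar U$ as long as $z\neq0$.

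Put $z_m=\nu$. Since $q\Theta^m=r\Theta\le\delta$, the bounds \eqref{eq:zbound} give, for $1\le j\le m$,
\[
\|z_j\|\lesssim q\Theta^{m-j}\le q^{j/m}\delta^{1-j/m}\lesssim\delta\omega^j.
\]
The resulting bound is trivial when $z=0$. As $x^{(j)}=p_j+z_j$, induction on $j$ using \eqref{eq:faa} finishes the proof.

\subsubsection{Proof of Claim 2}
Let $d_0=d(x(0))$ and $\beta_j=\|x^{(j)}(0)\|$. Let $\bar u$ be the essential supremum of $\|u\|$. By Taylor's formula, for each $j$ and all $t\ge0$,
\[
0<d(x(t))\le d_0-\beta_jt^j/j!+\bar u\,t^m/m!.
\]
If $\beta_j>0$, take $t=(2\,j!\,d_0/\beta_j)^{1/j}\le2m(d_0/\beta_j)^{1/j}$. Then $\bar u\ge d_0/t^m\ge(2m)^{-m}d_0(\beta_j/d_0)^{m/j}$. Maximize over $j$. \qed

\section{Proof of Theorem~\ref{th:robust}}\label{ap:robust}
Constants $C,C_1$ are independent of $\epsilon$, $w$ and the initial state. The value of $C$ may change from line to line.

\subsubsection{Proof of Claims 1 and 2}
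The closed loop has the form \eqref{eq:err} with
\[
e=-E\,Dv_d(x)\dot x+B(f+w).
\]
Integrating \eqref{eq:growth} along the segment from $(x,0)$ to $\xi$ gives $\|f+w\|\le mL\Gamma^m$.

Put $V=c+br$. By \eqref{eq:zbound} and \eqref{eq:travel}, $\|x^{(j)}\|\le V\Theta^{1-j}$ for $1\le j\le k$, and $V\Theta\le2b\epsilon\delta\le C\epsilon$. Hence
\[
\Theta\Gamma\le V\Theta/c+\max_{1\le j\le k}(V\Theta)^{1/j}\le C(V\Theta)^{1/k}.
\]
Since $m/k=1+1/k$,
\begin{align*}
\Theta\|\Lambda_\Theta e\|_P&\le C\big(V\Theta/\delta+\Theta^{-1}(\Theta\Gamma)^m\big)\\
&\le C\big(\epsilon+V(V\Theta)^{1/k}\big)\le C\epsilon^{1/k}(1+r).
\end{align*}
For small $\epsilon$, \eqref{eq:decay} now gives $\Theta\dot r\le-ar/2+C\epsilon^{1/k}$. This also holds almost everywhere on $\{r=0\}$, where $\dot r=0$. In the clock $s=\int_0^tdt'/\Theta$,
\begin{equation}\label{eq:ult}
r\le r(0)\exp(-as/2)+C_1\epsilon^{1/k}.
\end{equation}
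Take $\epsilon$ so small that $2bC_1\epsilon^{1/k}\le\mu/2$.

Let $[0,T)$ be the maximal interval of existence. Both $\Omega$ and $r$ are bounded. By \eqref{eq:zbound}, a positive lower bound on $\delta$ therefore confines the solution to a compact subset of $\mathcal X$ and forces $T=\infty$.

If $s$ were bounded on $[0,T)$, then \eqref{eq:slow} would give such a lower bound. But $T=\infty$ and $\Theta\le\epsilon R/c$ imply that $s$ is unbounded. So $s\to\infty$, and there is $t_1<T$ after which
\begin{equation}\label{eq:late}
r\le2C_1\epsilon^{1/k},\qquad\|z_1\|\le2bC_1\epsilon^{1/k}\le\mu/2.
\end{equation}
Since $d$ is $1$-Lipschitz, Q1 gives $\frac{d}{dt}d(x(t))\ge\mu/2$ at almost every $t\ge t_1$ with $d(x(t))\le d_*$. Thus $d(x(t))\ge\min\{d(x(t_1)),d_*\}$ for $t\ge t_1$. It follows that the solution stays in a compact set, that $T=\infty$, and that $d(x(t))\ge d_*$ eventually. The input is bounded by continuity, and \eqref{eq:late} gives the tracking estimate.

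\subsubsection{Proof of Claim 3}
Let $w=0$. The argument has three parts.

\noindent\textbf{Part 1: Behavior near an equilibrium.}
Fix $x^*\in\mathcal E\cup\{x_d\}$ and put
\begin{gather*}
M=Dv_d(x^*),\quad\theta=\epsilon\delta(x^*)/c,\quad\chi(x)=\delta(x)/\delta(x^*),\\
\tilde x=x-x^*,\qquad\phi(x)=v_d(x)-M\tilde x,\\
\zeta=\Lambda_\theta(\dot x-M\tilde x,\,x^{(2)},\dots,x^{(k)}).
\end{gather*}
The pair $(\tilde x,\zeta)$ is an affine coordinate system whose origin is the equilibrium $(x^*,0)$. Let $\mathcal N_\rho(x^*)=\{\|\tilde x\|\le\rho,\ \|\zeta\|\le\rho\}$. We have $\Theta(c,x)=\theta\chi$ and
\begin{equation}\label{eq:zeta}
\Lambda_{\theta\chi}z=\Lambda_\chi(\zeta-E\phi(x)).
\end{equation}
For $\rho$ below a threshold independent of $\epsilon$, \eqref{eq:level} therefore gives $r\le c$ on $\mathcal N_\rho$. Hence $\Theta=\theta\chi$ there.

Define $K(x)=-\kappa\chi^{-k}G(x)B^\top P\Lambda_\chi$. This function is locally Lipschitz and independent of $\epsilon$. On $\mathcal N_\rho$,
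\[
\dot{\tilde x}=M\tilde x+\zeta_1,\qquad\theta\dot\zeta=(A+BK(x^*))\zeta+F,
\]
where
\begin{align*}
F={}&B\big(K(x)-K(x^*)\big)\zeta-BK(x)E\phi(x)\\
&-\theta EM(M\tilde x+\zeta_1)+\theta^kBf.
\end{align*}

We claim that the Lipschitz constant of $F$ on the convex set $\mathcal N_\rho$ tends to zero as $(\rho,\epsilon)\to0$. For the first two terms, this follows from the Lipschitz continuity of $K$ and from $\phi\in C^1$, $\phi(x^*)=0$, $D\phi(x^*)=0$. For the third it is clear. For the last, note that $\|x^{(j)}\|\le C\theta^{1-j}$ on $\mathcal N_\rho$, so $\theta\Gamma\le C\theta^{1/k}$. By \eqref{eq:growth},
\begin{align*}
\|\partial(\theta^kf)/\partial\zeta_j\|&\le L(\theta\Gamma)^{m-j}\le C\theta^{1/k},\\
\|\partial(\theta^kf)/\partial\tilde x\|&\le C\theta^{-1}(\theta\Gamma)^m\le C\theta^{1/k}.
\end{align*}
This proves the claim.

Let $\lambda_0$ be the largest real part of an eigenvalue of $M$. By Q3, $\lambda_0\neq0$. Choose $\lambda$ strictly between $0$ and $\lambda_0$, different from the real part of every eigenvalue. Solving Lyapunov equations on the stable and unstable subspaces of $M-\lambda I$, and scaling, gives a symmetric $Q$ with
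\[
(M-\lambda I)^\top Q+Q(M-\lambda I)\succeq2I.
\]
If $x^*=x_d$, then $\lambda<0$ and $Q\prec0$. Otherwise $\lambda>0$, and $v^\top Qv>0$ for some $v\in\R^n$.

Let $(\Delta x,\Delta\zeta)$ be the difference of two solutions in $\mathcal N_\rho$. Put $X=\|\Delta x\|$, $Y=\|\Delta\zeta\|_P$, and
\[
W=\Delta x^\top Q\Delta x-\beta\theta Y^2,\qquad\beta=b\|Q\|^2/a.
\]
We have $\|\Delta F\|_P\le\eta(X+Y)$, where $\eta\to0$ as $(\rho,\epsilon)\to0$. By \eqref{eq:M1} and \eqref{eq:M3},
\begin{align*}
\dot W-2\lambda W\ge{}&2X^2-2b\|Q\|XY\\
&+2\beta(2ab-|\lambda|\theta)Y^2-2\beta\eta Y(X+Y).
\end{align*}
Moreover, $2b\|Q\|XY\le X^2+\beta abY^2$. So the right side is nonnegative when $\eta$ and $\theta$ are small. We may thus fix $\rho,\epsilon_1>0$, common to the finitely many equilibria, such that for all $\epsilon\le\epsilon_1$
\begin{equation}\label{eq:cone}
W(t)\ge\exp(2\lambda t)\,W(0)
\end{equation}
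as long as both solutions stay in $\mathcal N_\rho$.

For $x^*=x_d$, the form $-W$ is positive definite. Take the equilibrium as one of the two solutions. Then \eqref{eq:cone} gives local exponential stability, and convergence of every solution that stays in $\mathcal N_\rho(x_d)$.

For $x^*\in\mathcal E$, let $\mathcal Z(x^*)$ be the closed set of states whose forward solutions stay in $\mathcal N_\rho(x^*)$. For two such solutions $W$ is bounded, so \eqref{eq:cone} forces $W(0)\le0$. Hence $\mathcal Z(x^*)$ meets each line with direction $(v,0)$ in at most one point. By Fubini's theorem, it is null.

\noindent\textbf{Part 2: Approximate solutions of the planner.}
The set $\mathcal K=\{x\in\Omega:d(x)\ge d_*\}$ is compact, and is forward invariant for \eqref{eq:planner} by Q1. Let $\ell$ be a Lipschitz constant of $v_d$ on $\mathcal K$. We claim that for each $\rho'>0$ there is $\eta'>0$ with the following property. If a $C^1$ curve $x:[0,\infty)\to\mathcal K$ satisfies $\|\dot x-v_d(x)\|\le\eta'$, then all its limit points as $t\to\infty$ are at distance less than $\rho'$ from $\mathcal E\cup\{x_d\}$.

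Suppose not. Then there are curves $x_i$ with errors at most $1/i$, and limit points $y_i$ at distance at least $\rho'$ from that set. Passing to a subsequence, we may assume $y_i\to y\in\mathcal K$. Put $\gamma_i=\|y_i-y\|+1/i$ and fix $T>0$.

The curve $x_i$ is within $\gamma_i$ of $y$ at two times at least $T$ apart. Divide the interval between them into pieces with lengths in $[T,2T]$. Sample $x_i$ at the division points, and replace the first and last samples by $y$. By Gr\"onwall's inequality, the jumps of the resulting chain are at most
\[
(\gamma_i+2T/i)\exp(2\ell T)+\gamma_i,
\]
which tends to zero. So $y$ is chain recurrent, contradicting Q2.

\noindent\textbf{Part 3: Conclusion.}
Choose $\rho'\in(0,c]$, independently of $\epsilon$, so small that two conditions hold. First, the closed balls of radius $\rho'$ about the equilibria are disjoint. Second, $\|x-x^*\|\le\rho'$ and $r\le\rho'$ together imply that the state lies in $\mathcal N_\rho(x^*)$. The latter is possible by \eqref{eq:zeta}, whose left side has $P$-norm $r$ when $r\le c$.

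Take $\eta'$ from Part 2. Choose $\epsilon^*\le\epsilon_1$ so small that Claims 1 and 2 hold and that \eqref{eq:late} gives $r\le\rho'$ and $\|z_1\|\le\eta'$. By Claim 2, Part 2 and continuity, every position trajectory eventually stays in one of the disjoint balls. The state then stays in one set $\mathcal N_\rho(x^*)$.

If $x^*=x_d$, the solution converges to $(x_d,0)$. Otherwise, it lies in $\mathcal Z(x^*)$ at some integer time. The closed loop is locally Lipschitz, so preimages of null sets under its flow maps are null. The initial states of the second kind thus lie in a countable union of null sets. \qed

\section{Proof of Corollary~\ref{co:all}}\label{ap:cor}
Choose $c>0$ with $C_mc^mR\le\bar u$. Let $v_0$ be a $C^{m-1}$ field on an open set $\mathcal U\subseteq\Omega$. Take a smooth, locally finite partition of unity $(\psi_l)_{l\ge1}$ on $\mathcal U$ with compact supports. Extend each $\psi_lv_0$ by zero, and choose $\sigma_l>0$ such that
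\[
\sigma_l\|D^i(\psi_lv_0)\|\le2^{-l}c\,\delta^{1-i}\quad\text{on }\Omega,\quad0\le i\le m-1.
\]
The series $v_d=\sum_l\sigma_l\psi_lv_0$ converges locally in $C^{m-1}$ on $\Omega$ and satisfies \eqref{eq:tame}. On $\mathcal U$ it equals $\sigma v_0$, where $\sigma=\sum_l\sigma_l\psi_l$ is smooth and positive.

This planner is safe, since its speed is bounded and $\delta(x(t))\ge\delta(x(0))\exp(-ct)$. Multiplication by $\sigma$ preserves the asymptotic stability of an equilibrium $x_d\in\mathcal U$. It also preserves the convergence to $x_d$ of any trajectory in $\mathcal U$, because $\sigma$ lies between two positive constants on the compact closure of that trajectory.

For Claim 1, take $\mathcal U=\Omega$ and apply Theorems~\ref{th:main} and \ref{th:input}.

For Claim 2, give $\Omega$ a complete Riemannian metric, for example the one induced on the graph of a smooth proper function. We use the following fact \cite[Thm.~10.34]{Lee}. On a complete connected Riemannian manifold, the cut locus of a point is closed and null, and the exponential map at that point is a diffeomorphism from a star-shaped open neighborhood of $0$ onto the complement of the cut locus.

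Let $\mathcal U$ be this complement for the point $x_d$. Let $v_0$ be the image of the field $y\mapsto-y$ under the exponential map. Then $x_d$ is asymptotically stable for $v_0$ and attracts all of $\mathcal U$. Hence $x_d$ is AGAS for the planner $v_d$ constructed above, and Theorems~\ref{th:main} and \ref{th:input} apply. \qed

\end{document}
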